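\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.45cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Common Proof for Two Restart-Free\\ Gradient Sliding Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimization of a sum of three convex functions: one smooth, one nonsmooth, and one simple and strongly convex. Wu, Xu and Zhang gave two restart-free gradient sliding methods for this problem. Both reach accuracy $\epsilon$ with $\mathcal O(\log(1/\epsilon))$ gradients of the smooth term. The first uses $\mathcal O(1/\epsilon)$ stochastic subgradients of the nonsmooth term, and the second uses $\mathcal O(1/\sqrt\epsilon+\sigma^2/\epsilon)$ stochastic gradients of its smooth approximations. The two methods were analyzed separately. We show that they are instances of one iteration, and we derive both complexity theorems from a short deterministic inequality in which the nonsmooth term does not appear. The algorithms, parameters and error bounds are unchanged, and no assumption is added.
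\end{abstract}

\section{Introduction}
This paper concerns the composite problem
\begin{equation}\label{prob}
\Psi^*:=\min_{x\in X}\ \{\Psi(x):=f(x)+h(x)+\chi(x)\}
\end{equation}
on a closed convex set $X\subseteq\mathbb R^n$. All three terms are convex. The function $f$ is smooth, $h$ is nonsmooth, and $\chi$ is strongly convex and simple enough to be kept inside a proximal step. Gradients of $f$ are regarded as expensive, so the oracle calls for $f$ and for $h$ are counted separately.

Lan \cite{Lan} introduced gradient sliding, in which one gradient of $f$ serves for many subgradient steps on $h$. Lan and Ouyang \cite{LO} accelerated the inner loop for smooth $h$, and applied it to max-form functions through Nesterov's smoothing \cite{Nes}. Both papers exploit strong convexity by restarting. For bilinear saddle-point problems, Lan, Ouyang and Zhou \cite{LOZ} avoided restarts by letting the inner loops grow geometrically. Other sliding methods have been developed for smooth sums \cite{Kov} and for H\"older-smooth problems \cite{NG,WOZL}.

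Wu, Xu and Zhang \cite{WXZ} proposed two restart-free methods for \eqref{prob}. RF-SGS uses stochastic subgradients of $h$, and RF-ASSGS uses stochastic gradients of a smoothing family. Their main results, Theorems~2 and~3 of \cite{WXZ}, give the complexity of these methods, and we know of no proofs other than theirs. The first proof follows \cite{Lan}. The second, much longer, follows \cite{LO} and treats the inner loop as a further accelerated method, with its own gap function and an auxiliary comparison point. Together they use five lemmas and an intermediate theorem. This raises a question: \emph{does the accelerated inner loop need a convergence analysis of its own?}

\subsection{Contributions}
We show that it does not. The two methods take the same proximal step and output the same geometrically weighted average. Apart from parameter values, they differ only in how they query the oracle for $h$. We therefore leave $h$ out of the analysis of the proximal steps.
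\begin{itemize}
\item Lemma~\ref{lem} bounds the progress in $f+\chi$ for \emph{arbitrary} oracle answers. Theorem~\ref{thm:main} then reduces convergence to one inequality for $h$, which involves neither $f$, $\chi$, nor expectations.
\item We deduce Theorems~2 and~3 of \cite{WXZ}, numbered here in the same way, with explicit constants in the oracle counts. For RF-SGS, the inequality for $h$ follows from Jensen's inequality. For RF-ASSGS, it holds because the smoothed function values obey the same linear recursion as the averaged points. This observation takes the place of Lemmas~3--5 of \cite{WXZ}. Noise and smoothing error are summed together in one geometric series.
\end{itemize}

The ingredients have earlier sources. The proof of Lemma~\ref{lem} is Lan's sliding computation \cite{Lan}, as adapted to strongly convex $\chi$ in \cite{WXZ}, with $h$ removed. It uses the three-point inequality \cite{CT} and the geometric weights customary under strong convexity \cite{Sti}. The points $z_t$ of Section~\ref{sec:smooth} come from \cite{LO}, and the average \eqref{avg} occurs inside the proof of \cite[Lemma~4]{WXZ}, where it is applied to $\chi$. Separating a bound for linear losses from the choice of query points is the idea of online-to-batch conversion, especially in the form of Cutkosky \cite{Cut} and Joulani et al.\ \cite{Jou}. The comparison of successive smoothings is standard in variable smoothing \cite{BH,TD}. Our contribution is the reduction that lets one computation prove both theorems. No result of these papers is assumed.

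\subsection{Organization}
Section~\ref{sec:common} presents and analyzes the common iteration. Sections~\ref{sec:sgs} and~\ref{sec:smooth} apply the result to RF-SGS and RF-ASSGS, and Section~\ref{sec:end} concludes.

\subsection{Notations}
The norm $\|\cdot\|$ is arbitrary, with dual $\|\cdot\|_*$. Let $V(x,z)=\omega(z)-\omega(x)-\ip{\nabla\omega(x)}{z-x}$ be the Bregman distance of a continuously differentiable function $\omega$. As in \cite{WXZ}, we suppose that for some $\nu>0$,
\begin{equation}\label{V}
\tfrac\nu2\|x-z\|^2\le V(x,z)\le\tfrac12\|x-z\|^2,\qquad x,z\in X.
\end{equation}
We write $x^*$ for the solution of \eqref{prob}, $F=f+\chi$, and $l_f(y,x)=f(y)+\ip{\nabla f(y)}{x-y}$. Given $\gamma\in(0,1)$, put $q=\sqrt{1-\gamma}$ and $S_N=\sum_{j=0}^{N-1}q^j$. Then
\begin{equation}\label{S}
\gamma S_N=(1+q)(1-q^N)\le2(1-q^N),\qquad \log(1/q)\ge\gamma/2.
\end{equation}
We also use the fact that $(1+r/T)^T$ increases with $T$ when $r>0$.

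\section{Gradient sliding with geometric weights}\label{sec:common}
Algorithm~\ref{alg} is the iteration shared by the two methods. It leaves open how the vectors $H_t$ are produced. We suppress the outer index $k$ on inner quantities, write $d_t=u_t-u_{t-1}$, and let $\sum_t$ range over $1\le t\le T_k$. Define
\begin{equation}\label{w}
b=\beta+\mu,\qquad \rho_k=\frac1{(1+s_k)^{T_k}-1},\qquad w_t=\rho_ks_k(1+s_k)^{t-1},
\end{equation}
where $\mu$ is the strong convexity modulus of $\chi$. Note that $\sum_tw_t=1$.

\begin{algorithm}[ht]
\caption{Gradient sliding with geometric weights}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\bar x_0=x_0\in X$, $\gamma\in(0,1)$, $\beta>0$, and deterministic $s_k>0$ and integers $T_k\ge1$.
\FOR{$k=1,\dots,N$}
\STATE Set $\underline x_k=(1-\gamma)\bar x_{k-1}+\gamma x_{k-1}$ and $u_0=x_{k-1}$.
\STATE Define $G_k(u)=l_f(\underline x_k,u)+\chi(u)+\beta V(x_{k-1},u)$.
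\STATE For $t=1,\dots,T_k$, receive a vector $H_t$ and compute
\begin{equation}\label{step}
u_t=\arg\min_{u\in X}\Big\{G_k(u)+\ip{H_t}{u}+\frac b{s_k}V(u_{t-1},u)\Big\}.
\end{equation}
\STATE Set $x_k=u_{T_k}$ and
\begin{equation}\label{avg}
\bar x_k=(1-\gamma)\bar x_{k-1}+\gamma\sum_tw_tu_t.
\end{equation}
\ENDFOR
\end{algorithmic}
\end{algorithm}

A run uses $N$ gradients of $f$ and $\sum_{k=1}^NT_k$ oracle answers $H_t$.

\subsection{Convergence analysis}
The first two assumptions below are those of \cite{WXZ}. The third concerns only the parameters, and we will verify it for each method.

\begin{assumption}\label{as:f}
There are $L,\mu>0$ such that $0\le f(x)-l_f(y,x)\le\frac L2\|x-y\|^2$ on $X\times X$ and $\chi$ is $\mu$-strongly convex.
\end{assumption}

\begin{assumption}\label{as:noise}
Each oracle answer has the form $H_t=g_t+\delta_t$, where $g_t$ is determined by the earlier samples. Conditionally on those samples, $\delta_t$ has mean zero and $\|\delta_t\|_*^2$ has mean at most $\sigma^2$.
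\end{assumption}

\begin{assumption}\label{as:par}
We have $\nu\beta\ge L\gamma$, and there is $m>0$ such that, for all $k$,
\[
\beta+b\rho_k\le(1-\gamma)m\qquad\text{and}\qquad m\le b(1+\rho_k).
\]
\end{assumption}

\begin{lemma}\label{lem}
Suppose that Assumptions~\ref{as:f} and~\ref{as:par} hold, and let $P_k=F(\bar x_k)-F(x^*)+\gamma mV(x_k,x^*)$. For any vectors $H_t$,
\begin{equation}\label{key}
P_k\le(1-\gamma)P_{k-1}-\gamma\sum_tw_t\Big[\ip{H_t}{u_t-x^*}+\frac{\nu b}{2s_k}\|d_t\|^2\Big].
\end{equation}
\end{lemma}

\begin{proof}
Let $\hat u=\sum_tw_tu_t$. Since $\bar x_k-\underline x_k=\gamma(\hat u-x_{k-1})$ and $L\gamma\le\nu\beta$, Assumption~\ref{as:f} and convexity give
\begin{equation}\label{outer}
F(\bar x_k)\le l_f(\underline x_k,\bar x_k)+\chi(\bar x_k)+\gamma\beta V(x_{k-1},\hat u)
\le(1-\gamma)F(\bar x_{k-1})+\gamma\sum_tw_tG_k(u_t).
\end{equation}
The objective $\varphi$ in \eqref{step} is the sum of $(\beta+b/s_k)\omega$ and a $\mu$-strongly convex function. By optimality, the latter has the subgradient $-(\beta+b/s_k)\nabla\omega(u_t)$ at $u_t$, relative to $X$. Hence
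\[
\varphi(x^*)\ge\varphi(u_t)+(\beta+b/s_k)V(u_t,x^*)+\tfrac\mu2\|x^*-u_t\|^2.
\]
Writing out $\varphi$ and using \eqref{V}, we get
\[
G_k(u_t)+\ip{H_t}{u_t-x^*}+\frac{\nu b}{2s_k}\|d_t\|^2
\le G_k(x^*)+\frac b{s_k}\big[V(u_{t-1},x^*)-(1+s_k)V(u_t,x^*)\big].
\]
Multiply by $w_t$ and sum. The right side telescopes to
\[
G_k(x^*)+b\rho_kV(x_{k-1},x^*)-b(1+\rho_k)V(x_k,x^*).
\]
Since $G_k(x^*)\le F(x^*)+\beta V(x_{k-1},x^*)$, Assumption~\ref{as:par} bounds this by $F(x^*)+(1-\gamma)mV(x_{k-1},x^*)-mV(x_k,x^*)$. Substitution in \eqref{outer} proves \eqref{key}.
\end{proof}

It remains to pair \eqref{key} with a bound for $h$ in which the linear terms have the opposite sign.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:f}--\ref{as:par} hold. Let $\hat h_0,\dots,\hat h_N$ be functions with $\hat h_k\ge h$ on $X$, and let $e_k$ and $C$ be constants. Suppose that, for $1\le k\le N$,
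\begin{equation}\label{H}
\hat h_k(\bar x_k)\le(1-\gamma)\hat h_{k-1}(\bar x_{k-1})
+\gamma\sum_tw_t\Big[h(x^*)+\ip{g_t}{u_t-x^*}+\frac{\nu b}{4s_k}\|d_t\|^2+e_k\Big]
\end{equation}
and $e_k+\sigma^2s_k/(\nu b)\le Cq^k$. Then, with $\mathcal E_0=F(x_0)+\hat h_0(x_0)-\Psi^*+\gamma mV(x_0,x^*)$,
\[
\E[\Psi(\bar x_N)-\Psi^*]\le q^N\big(q^N\mathcal E_0+\gamma S_NC\big).
\]
\end{theorem}

\begin{proof}
Let $\mathcal E_k=P_k+\hat h_k(\bar x_k)-h(x^*)$, so that $\mathcal E_k\ge\Psi(\bar x_k)-\Psi^*\ge0$. Add \eqref{key} and \eqref{H}, and use $-\ip{\delta_t}{d_t}-\frac{\nu b}{4s_k}\|d_t\|^2\le\frac{s_k}{\nu b}\|\delta_t\|_*^2$. This gives
\[
\mathcal E_k\le q^2\mathcal E_{k-1}+\gamma\sum_tw_t\Big[e_k+\frac{s_k}{\nu b}\|\delta_t\|_*^2+\ip{\delta_t}{x^*-u_{t-1}}\Big].
\]
Unroll the recursion and take expectations. The inner products have conditional mean zero,\footnote{No moment bound on the iterates is needed. Since $\mathcal E_N\ge0$, the weighted sum of the inner products is bounded below by an integrable variable, so the tower rule applies to it.} so
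\[
\E[\mathcal E_N]\le q^{2N}\mathcal E_0+\gamma C\sum_{k=1}^Nq^{2(N-k)}q^k=q^N\big(q^N\mathcal E_0+\gamma S_NC\big).\qedhere
\]
\end{proof}

\section{Problems with stochastic subgradients}\label{sec:sgs}
In this section the oracle estimates a subgradient $h'(y)\in\partial h(y)$ at the query point $y$.

\begin{assumption}\label{as:M}
We have $L\ge\nu\mu$, and there is $M>0$ with $h(x)\le h(y)+\ip{h'(y)}{x-y}+M\|x-y\|$ for all $x,y\in X$.
\end{assumption}

\subsection{The RF-SGS algorithm}
Let $\kappa=\sqrt{L/(\nu\mu)}$ and $c=\kappa/(1+\kappa)$. RF-SGS \cite[Algorithm~1]{WXZ} queries the oracle at $u_{t-1}$, so $g_t=h'(u_{t-1})$. It computes $\underline x_k$, $u_t$ and $x_k$ as in Algorithm~\ref{alg}, with
\[
\gamma=1-c,\qquad\beta=\frac{L\gamma}\nu,\qquad s_k=c^{k/2}=q^k,\qquad
T_k=\Big\lceil\frac R{s_k}\Big\rceil,\quad\text{where }R=\frac{b\gamma}{cb-\beta}.
\]
It then sets $\bar x_k=(1-\gamma)\bar x_{k-1}+\gamma\tilde u_{T_k}$, where $\tilde u_0=x_{k-1}$ and
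\[
\tilde u_t=(1-\theta_t)\tilde u_{t-1}+\theta_tu_t,\qquad\theta_t=\frac{1-(1+s_k)^{-1}}{1-(1+s_k)^{-t}}.
\]
Since $\theta_t=w_t/(w_1+\dots+w_t)$, the point $\tilde u_t$ is the running weighted mean of $u_1,\dots,u_t$. Thus \eqref{avg} holds, and RF-SGS is an instance of Algorithm~\ref{alg}.

\subsection{Complexity analysis}
\begin{theorem}[{\cite[Theorem~2]{WXZ}}]\label{thm:sgs}
Under Assumptions~\ref{as:f}, \ref{as:noise} and~\ref{as:M}, RF-SGS satisfies, for every $N\ge1$,
\[
\E[\Psi(\bar x_N)-\Psi^*]\le c^{N/2}A,\qquad
A:=\Psi(x_0)-\Psi^*+\gamma bV(x_0,x^*)+\frac{2(M^2+\sigma^2)}{\nu b}.
\]
For $0<\epsilon<A$, the choice $N=\lceil2\log(A/\epsilon)/\log(1/c)\rceil$ gives expected error at most $\epsilon$, and
\[
N\le1+4\sqrt{\frac L{\nu\mu}}\log\frac A\epsilon,\qquad\sum_{k=1}^NT_k\le N+\frac{17AL}{\nu\mu\epsilon}.
\]
For $\epsilon\ge A$, the point $x_0$ already has error at most $\epsilon$.
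\end{theorem}

\begin{proof}
We first verify Assumption~\ref{as:par} with $m=b$. From $\beta=c\kappa\mu$ we get $cb-\beta=c\gamma\mu$ and $R=\kappa+1+1/\kappa\ge3$. As $s_k<1$, this forces $T_k\ge4$. Therefore
\[
1/\rho_k\ge(1+R/4)^4-1\ge R^2-1\ge R(R-1/\kappa)=R/\gamma,
\]
which is the required inequality $\beta+b\rho_k\le cb$.

Next, Assumption~\ref{as:M}, the subgradient inequality and Young's inequality give
\[
h(u_t)\le h(u_{t-1})+\ip{g_t}{d_t}+M\|d_t\|
\le h(x^*)+\ip{g_t}{u_t-x^*}+\frac{\nu b}{4s_k}\|d_t\|^2+\frac{M^2s_k}{\nu b}.
\]
Jensen's inequality applied to \eqref{avg} now yields \eqref{H} with $\hat h_k=h$ and $e_k=M^2s_k/(\nu b)$. Theorem~\ref{thm:main} applies with $C=(M^2+\sigma^2)/(\nu b)$, and by \eqref{S} the expected error is at most $q^N(\mathcal E_0+2C)=c^{N/2}A$.

The bound on $N$ follows from \eqref{S} and $1/\gamma\le2\kappa$. Finally, $\sum_kT_k\le N+RS_Nq^{-N}$, where $R\le3\kappa$, $S_N\le4\kappa$ and $q^{-N}\le A/(q\epsilon)\le\sqrt2A/\epsilon$.
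\end{proof}

\section{Problems with smoothing families}\label{sec:smooth}
We now replace Assumption~\ref{as:M} by the smoothing hypothesis of \cite{WXZ}.

\begin{assumption}\label{as:smooth}
There are $B_h,C_h>0$ and differentiable convex functions $h_\eta$, $\eta>0$, such that $\nabla h_\eta$ is $(C_h/\eta)$-Lipschitz on $X$ and, for $0<\eta'\le\eta$,
\[
h_\eta\le h\le h_\eta+B_h\eta,\qquad0\le h_{\eta'}-h_\eta\le B_h(\eta-\eta')\qquad\text{on }X.
\]
\end{assumption}

\subsection{The RF-ASSGS algorithm}
RF-ASSGS \cite[Algorithm~2]{WXZ} uses the constants
\begin{equation}\label{par}
\widehat L=\max\{L,4\nu\mu\},\qquad\lambda=\sqrt{\nu\mu/\widehat L},\qquad\gamma=\lambda/2,\qquad\beta=\widehat L\gamma/\nu.
\end{equation}
In particular, $\gamma\le1/4$ and $\gamma\beta=\mu/4$. Given $\Delta_0\ge\Psi(x_0)-\Psi^*+\lambda bV(x_0,x^*)$ and $0<\epsilon<8\Delta_0$, its schedule is
\begin{gather*}
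N=\Big\lceil\frac{\log(8\Delta_0/\epsilon)}{\log(1/q)}\Big\rceil,\qquad
\eta_k=\frac{\Delta_0q^k}{B_h},\qquad L_k=\frac{C_h}{\eta_k},\qquad
\tau_k=\frac14\sqrt{\frac{\widehat L}{\max\{\widehat L,L_k\}}},\\
T_k^{\rm g}=\Big\lceil\frac{\log(1/2)}{\log(1-\tau_k)}\Big\rceil,\qquad
T_k^{\rm s}=\Big\lceil\frac{8\sigma^2\log2}{5\widehat L\epsilon}\,S_Nq^{N-k}\Big\rceil,\qquad
T_k=\max\{T_k^{\rm g},T_k^{\rm s}\}.
\end{gather*}
In outer iteration $k$, let $\alpha=1-2^{-1/T_k}$. The method computes $\underline x_k$, $u_t$ and $x_k$ as in Algorithm~\ref{alg}, with $s_k=\alpha/(1-\alpha)$. Its oracle estimates $g_t=\nabla h_{\eta_k}(\underline u_t)$, where $\tilde u_0=\bar x_{k-1}$ and
\[
\underline u_t=(1-\lambda)\bar x_{k-1}+\lambda\big[(1-\alpha)\tilde u_{t-1}+\alpha u_{t-1}\big],\qquad
\tilde u_t=(1-\alpha)\tilde u_{t-1}+\alpha u_t.
\]
It then sets $\bar x_k=(1-\lambda)\bar x_{k-1}+\lambda\tilde u_{T_k}$.

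To see that this is again \eqref{avg}, put $z_t=(1-\lambda)\bar x_{k-1}+\lambda\tilde u_t$. Then $z_0=\bar x_{k-1}$, $z_{T_k}=\bar x_k$, $z_t-\underline u_t=\alpha\lambda d_t$, and
\begin{equation}\label{rec}
z_t=(1-\alpha)z_{t-1}+\alpha\big[(1-\lambda)z_0+\lambda u_t\big].
\end{equation}
Since $1+s_k=(1-\alpha)^{-1}=2^{1/T_k}$, we have $\rho_k=1$ and $\alpha(1-\alpha)^{T_k-t}=w_t/2$. So \eqref{rec} unrolls to
\begin{equation}\label{unroll}
z_{T_k}=\tfrac12z_0+\tfrac12\sum_tw_t\big[(1-\lambda)z_0+\lambda u_t\big]=(1-\gamma)z_0+\gamma\sum_tw_tu_t.
\end{equation}
Thus RF-ASSGS is also an instance of Algorithm~\ref{alg}.

\subsection{Complexity analysis}
\begin{theorem}[{\cite[Theorem~3]{WXZ}}]\label{thm:assgs}
Under Assumptions~\ref{as:f}, \ref{as:noise} and~\ref{as:smooth}, RF-ASSGS satisfies $\E[\Psi(\bar x_N)-\Psi^*]\le\epsilon$. For every $\sigma\ge0$, its oracle counts obey
\[
N\le1+4\sqrt{\frac{\widehat L}{\nu\mu}}\log\frac{8\Delta_0}\epsilon,\qquad
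\sum_{k=1}^NT_k\le5N+76\sqrt{\frac{B_hC_h}{\nu\mu\epsilon}}+\frac{18\sigma^2}{\nu\mu\epsilon}.
\]
\end{theorem}

\begin{proof}
Assumption~\ref{as:par} holds with $m=2b$, because $\rho_k=1$ and $2\gamma b=\mu/2+2\gamma\mu\le\mu$. From $T_k\ge T_k^{\rm g}$ we get $\alpha\le\tau_k\le1/4$, and hence $T_k\ge3$. It follows that $4L_k\alpha s_k\le8L_k\tau_k^2\le\widehat L$. Also $s_k\le4/(5T_k)$, since $(1+\frac4{5T_k})^{T_k}\ge(19/15)^3>2$. Using $\nu b\ge\widehat L\gamma$, $T_k\ge T_k^{\rm s}$ and $\log2>2/3$, we obtain
\begin{equation}\label{small}
L_k\alpha\gamma\le\frac{\nu b}{4s_k},\qquad
\frac{\sigma^2s_k}{\nu b}\le\frac{4\sigma^2}{5\widehat L\gamma T_k}\le\frac{3\epsilon}{4\gamma S_Nq^N}\,q^k.
\end{equation}

To prove \eqref{H}, approximate $h$ from above by $\hat h_k=h_{\eta_k}+B_h\eta_k$. Assumption~\ref{as:smooth} gives
\begin{equation}\label{above}
h\le\hat h_k\le h+\Delta_0q^k,\qquad\hat h_k\le\hat h_{k-1}.
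\end{equation}
Let $\ell_t\le\hat h_k$ be the affine function tangent to $\hat h_k$ at $\underline u_t$, and put $v_t=\ell_t(u_t)+L_k\alpha\gamma\|d_t\|^2$. By smoothness, \eqref{rec} and $\lambda=2\gamma$,
\[
\hat h_k(z_t)\le\ell_t(z_t)+\tfrac{L_k}2\alpha^2\lambda^2\|d_t\|^2
\le(1-\alpha)\hat h_k(z_{t-1})+\alpha\big[(1-\lambda)\hat h_k(z_0)+\lambda v_t\big].
\]
This is \eqref{rec} as an inequality, with $\hat h_k(z_t)$ in place of $z_t$ and $v_t$ in place of $u_t$. Its coefficients are nonnegative, so it unrolls as in \eqref{unroll}:
\[
\hat h_k(\bar x_k)\le(1-\gamma)\hat h_k(\bar x_{k-1})+\gamma\sum_tw_tv_t.
\]
Since $\ell_t(u_t)\le\hat h_k(x^*)+\ip{g_t}{u_t-x^*}$, the bounds \eqref{small} and \eqref{above} turn this into \eqref{H} with $e_k=\Delta_0q^k$.

We can now apply Theorem~\ref{thm:main} with $C=\Delta_0+3\epsilon/(4\gamma S_Nq^N)$. Here $\mathcal E_0\le2\Delta_0$, by \eqref{above} and $\gamma m=\lambda b$. With \eqref{S} and the choice of $N$, we conclude that
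\[
\E[\Psi(\bar x_N)-\Psi^*]\le q^N\big[2\Delta_0q^N+2\Delta_0(1-q^N)\big]+\tfrac34\epsilon=2\Delta_0q^N+\tfrac34\epsilon\le\epsilon.
\]

It remains to count oracle calls. The bound on $N$ follows from \eqref{S}. The choice of $N$ also gives $\Delta_0q^N\ge q\epsilon/8\ge\epsilon/10$, so $L_k\le10B_hC_hq^{N-k}/\epsilon$. Moreover, $T_k^{\rm g}\le1+(\log2)/\tau_k\le4+3(L_k/\widehat L)^{1/2}$. Since $\sum_{j\ge0}q^{j/2}\le4/\gamma$ and $S_N\le2/\gamma$,
\[
\sum_{k=1}^NT_k^{\rm g}\le4N+12\sqrt{\frac{10B_hC_h}{\widehat L\gamma^2\epsilon}},\qquad
\sum_{k=1}^NT_k^{\rm s}\le N+\frac{32\sigma^2\log2}{5\widehat L\gamma^2\epsilon}.
\]
Adding these and substituting $\widehat L\gamma^2=\nu\mu/4$ gives the stated bound.
\end{proof}

\begin{remark}\label{rem}
The oracle of one method can be combined with the weights of the other. In the setting of Section~\ref{sec:sgs}, run Algorithm~\ref{alg} with the constants \eqref{par}, a bound $\Delta_0>0$ as above, and
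\[
T_k=\Big\lceil\frac{M^2+\sigma^2}{\nu b\Delta_0q^k}\Big\rceil,\qquad s_k=2^{1/T_k}-1\le\frac1{T_k}.
\]
The proof of \eqref{H} in Section~\ref{sec:sgs} is valid for any parameters. Theorem~\ref{thm:main}, with $m=2b$ and $C=\Delta_0$, therefore bounds the expected error by $2\Delta_0q^N$. Let $0<\epsilon<2\Delta_0$, and take the least $N$ with $2\Delta_0q^N\le\epsilon$. Then $N\le1+(2/\gamma)\log(2\Delta_0/\epsilon)$ and, as $\gamma b\ge\mu/4$,
\[
\sum_{k=1}^NT_k\le N+\frac{(M^2+\sigma^2)S_N}{\nu b\Delta_0q^N}\le N+\frac{19(M^2+\sigma^2)}{\nu\mu\epsilon}.
\]
The last term is independent of $L$, as for the restarted method of \cite{Lan}. The corresponding term in Theorem~\ref{thm:sgs} is larger by a factor of order at least $\sqrt{L/(\nu\mu)}$. On the other hand, RF-SGS does not need $M$, $\sigma$ or $\Delta_0$ to set its inner loops.
\end{remark}

\section{Conclusion}\label{sec:end}
RF-SGS and RF-ASSGS run the same geometrically weighted proximal iteration, whose effect on $f+\chi$ can be bounded without reference to $h$. Acceleration of the inner loop matters only when the value of $h$ at the output is compared with its linearizations, and that comparison repeats the recursion defining the output. This gives both complexity theorems of \cite{WXZ} from one lemma and one error recursion.

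\end{document}
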